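\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,framed}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\poly}{poly}

\title{A Short Proof that Few Random Bits Suffice for\\ Differentially Private Linear Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Ghentiyala, Kamath, Kumar, and Manurangsi~\cite{GKKM26} that a $d$-dimensional statistic of sensitivity one, in any norm, can be released with $\eps$-differential privacy and error $O(d/\eps)$ using $O(\log d)$ random bits in expectation. We give a short proof, in which their multi-scale partitions and tail estimates are replaced by bounds on two sums and one use of Jensen's inequality. For linear queries, a pigeonhole argument makes the construction explicit. This also gives an efficient mechanism with optimal error, which they left open.
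\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{DMNS06} cannot be achieved without randomness, and in deployments as large as the US Census, producing that randomness is a real cost~\cite{GL20}. It is therefore natural to count the fair coin flips that a private mechanism makes in expectation, a quantity known as its \emph{randomness complexity}.

The basic test case is the release of $d$ linear queries, where adding independent noise to each answer takes $\Omega(d)$ bits. Canonne, Su, and Vadhan~\cite{CSV25} brought this down to $O(\log d)$ bits at the price of $\ell_\infty$-error $\widetilde O(d^2/\eps)$. Ghentiyala~\cite{Ghe26} found an efficient variant, and Kalinin and Pagh~\cite{KP26} studied a model in which some of the bits may be public. Recently, Ghentiyala, Kamath, Kumar, and Manurangsi~\cite{GKKM26} obtained $O(\log d)$ bits together with error $O(d/\eps)$, which is optimal even with unlimited randomness~\cite{HT10,SU16}. Their proof, the only one we know of, builds a partition of $\R^d$ in which balls of every radius meet few cells, and then follows the output distribution through all of these radii. We ask:
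\begin{quote}\centering\slshape
Can optimal error with $O(\log d)$ random bits be established\\ without a scale-by-scale analysis?
\end{quote}

\subsection{Our Results}

It can. We reprove the main theorem of \cite{GKKM26} in its general form (their Theorem~4.1), for every norm and every $\eps>0$.

\begin{theorem}[Informal; see Theorem~\ref{thm:main}]
Any $\R^d$-valued function of sensitivity one in some norm has an $\eps$-DP mechanism with expected error $O(d/\eps)$ in that norm and randomness complexity $O(\log d)$.
\end{theorem}

The whole proof consists of Lemma~\ref{lem:basis}, \S\ref{sec:exist}, and \S\ref{sec:mech}. The only result it quotes is the Knuth--Yao sampling theorem, which \cite{GKKM26} also use. The number of bits comes out as $(1+o(1))\log_2 d$ in general and $\log_2 d+O(1)$ for linear queries. The latter matches the lower bound of $\log_2 d-O(1)$ that \cite{CSV25} prove for $\eps\le 1/\poly(d)$.

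The efficient mechanism in \cite[Theorem~5.1]{GKKM26} has error $O((d\log d)/\eps)$, and its authors ask whether the logarithm can be removed. The same analysis removes it.

\begin{theorem}[Informal; see Theorem~\ref{thm:efficient}]
For $d$ linear queries, $\eps$-DP with expected $\ell_\infty$-error $O(d/\eps)$ and randomness complexity $O(\log d)$ is achievable in expected polynomial time.
\end{theorem}

\subsection{Technical Overview}

\paragraph{Secluded Partitions.}
The proof in \cite{GKKM26} starts from a random periodic point set and takes its Voronoi partition. It bounds the number of cells that meet a ball, for each of $d$ radii, and extends these bounds to intermediate and to large radii. It then runs the exponential mechanism~\cite{MT07} on the cells. A sum over rings gives a tail bound, a sum of tail bounds gives the error, and conditioning on the ring gives the entropy.

\paragraph{Soft Covers.}
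We keep the exponential mechanism and, for general norms, the random periodic set. In place of a partition we use overlapping weights.

\begin{definition}[Soft Cover]\label{def:cover}
Let $m>0$ and $C\ge1$. An \emph{$(m,C)$-soft cover} for a norm $\|\cdot\|$ on $\R^d$ is a countable family of centers $y_s\in\R^d$ and weights $w_s:\R^d\to(0,1]$ such that, for all $x,x'\in\R^d$:
\begin{itemize}
\item \emph{(Smoothness)} $w_s(x)\le e^{C\|x-x'\|}\,w_s(x')$ for every $s$.
\item \emph{(Decay)} $w_s(x)\le e^{2d-\|x-y_s\|}$ for every $s$.
\item \emph{(Overlap)} $\sum_s w_s(x)\le Cm$ and $\sum_s w_s(x)^2\ge m$.
\end{itemize}
\end{definition}

\paragraph{Proof Overview.}
Let $x$ be the true answer, suitably rescaled. We select $s$ with probability proportional to the \emph{square} of $w_s(x)$. Then $\E[1/w_s(x)]$ is the ratio of the two sums in the overlap condition, so $\E\ln(1/w_s(x))\le\ln C$. This one expectation controls both the error and the entropy, and no tail bound is needed.

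To construct a soft cover, we take translates of $\min\{1,e^{2d-\|x\|}\}$. This function equals $1$ on a ball that carries at least half of its integral. For random translates, the two sums therefore have comparable means, and a union bound makes them comparable everywhere.

Several of these ingredients have precedents. The use of a score that is constant on a large region comes from \cite{GKKM26}. Selecting from a random codebook with weights raised to a power above one appears in the Poisson private representation of Liu, Chen, \"Ozg\"ur, and Li~\cite{LCOL24}, whose aim is to save communication given shared randomness. Our entropy estimate is a form of the fact that Shannon entropy is at most R\'enyi entropy of order $1/2$.

\paragraph{Computationally Efficient Mechanism.}
For the $\ell_\infty$-norm we use $O(d)$ diagonal shifts of a cubical grid, following \cite{HK18,GKKM26}. Rather than assigning one shift to each point, we keep all the shifts and penalize those that have many grid hyperplanes near $x$. At least half of the shifts escape the penalty. Because the cells remain cubes, we can sample without the linear programs and cell enumeration of \cite{GKKM26}.

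\section{Preliminaries}

All constants hidden in $O(\cdot)$ are absolute, and $O(\log d)$ means $O(1)$ when $d=1$.

\subsection{Convex Geometry}

We write $\|\cdot\|_K$ for an arbitrary norm on $\R^d$, with closed unit ball $K$. The following choice of coordinates is classical.

\begin{lemma}[Auerbach]\label{lem:basis}
In a suitable basis, $\|x\|_\infty\le\|x\|_K\le d\|x\|_\infty$ for all $x$.
\end{lemma}
\begin{proof}
Choose $v_1,\dots,v_d\in K$ to maximize $|\det(v_1,\dots,v_d)|$. If $x=\sum_i x_iv_i$ lies in $K$, then substituting $x$ for $v_i$ multiplies the determinant by $x_i$, so $|x_i|\le1$. This is the first inequality. The second is the triangle inequality.
\end{proof}

\subsection{Differential Privacy (DP)}

Fix any symmetric neighbor relation $\sim$ on the set $\cX^*$ of datasets.

\begin{definition}[Differential Privacy~\cite{DMNS06}]
A mechanism $\cM$ with countable range is \emph{$\eps$-DP} if $\Pr[\cM(X)=o]\le e^\eps\Pr[\cM(X')=o]$ for every output $o$ and all $X\sim X'$.
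\end{definition}

The \emph{sensitivity} of $f:\cX^*\to\R^d$ in a norm is $\sup_{X\sim X'}\|f(X)-f(X')\|$. A list of $d$ \emph{linear queries} is a function $f(X)=\sum_{u\in X}\phi(u)$ with $\phi:\cX\to[0,1]^d$. Its $\ell_\infty$-sensitivity is at most one when neighbors differ in one record.

The \emph{expected error} of $\cM$ is $\sup_X\E\|\cM(X)-f(X)\|$. Its \emph{randomness complexity} is the expected number of fair bits it reads, again in the worst case over $X$. As in \cite{GKKM26}, computation is unrestricted except where we claim a running time.

\begin{theorem}[Knuth and Yao~\cite{KY76}]\label{thm:KY}
A distribution on a countable set with Shannon entropy $H$ (in bits) can be sampled exactly using at most $H+2$ fair bits in expectation.
\end{theorem}

The next standard fact is needed only in \S\ref{sec:efficient}.

\begin{lemma}\label{lem:coin}
Given a rational $r\ge0$ of bit length $\ell$, a coin of bias $p=2^{-r}$ can be tossed exactly using $O(1)$ bits and $\poly(\ell)$ time in expectation.
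\end{lemma}
\begin{proof}
For $b=1,2,\dots$, reveal the $b$-bit truncation $U_b$ of a uniform $U\in[0,1]$, and compute a rational $p_b$ within $2^{-b}$ of $p$ in time $\poly(\ell,b)$. Stop once $|U_b-p_b|>2^{1-b}$, which decides whether $U<p$. Continuing past step $b$ requires $|U-p|\le2^{2-b}$, an event of probability at most $2^{3-b}$.
\end{proof}

\section{Soft Covers}

We give two independent constructions. The first works for every norm. Either one suffices for linear queries.

\subsection{Existence for any \texorpdfstring{$\|\cdot\|_K$}{K}-norm}\label{sec:exist}

We work in the coordinates of Lemma~\ref{lem:basis}. Let $\Lambda=8d\,\Z^d$, $B=2dK$, and $q=\vol(B)/(8d)^d$. Since $B\subseteq[-2d,2d]^d$, its translates by $\Lambda$ are disjoint, and they cover a fraction $q$ of space. Define
\[
g(x)=\min\{1,e^{2d-\|x\|_K}\},\qquad G(x)=\sum_{\lambda\in\Lambda}g(x-\lambda).
\]

\begin{lemma}\label{lem:kernel}
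The mean of $G$ over $[0,8d)^d$ is at most $2q$, and $G\le2$ everywhere.
\end{lemma}
\begin{proof}
The mean is $(8d)^{-d}\int g$. Since $g(x)=\int_0^\infty e^{-t}\,\mathbf 1[\|x\|_K\le2d+t]\,\mathrm dt$,
\[
\int g=\vol(B)\int_0^\infty e^{-t}\Bigl(1+\frac t{2d}\Bigr)^d\mathrm dt\le\vol(B)\int_0^\infty e^{-t/2}\,\mathrm dt=2\vol(B).
\]
For the second claim, periodicity lets us assume $\|x\|_\infty\le4d$. At most $(2k+1)^d\le3^{kd}$ points $\lambda\in\Lambda$ have $\|\lambda\|_\infty=8dk$. For $k\ge1$, each of them satisfies $\|x-\lambda\|_K\ge(8k-4)d\ge2d+2kd$. Hence $G(x)\le\sum_{k\ge0}(3/e^2)^{kd}\le2$.
\end{proof}

\begin{theorem}\label{thm:exist}
Every norm on $\R^d$ has a $(\mu/3,90)$-soft cover, where $\mu=d\ln(8d^2)+1$.
\end{theorem}
\begin{proof}
Let $n=\lceil4\mu/q\rceil$, so that $4\mu\le nq\le5\mu$. Draw $u_1,\dots,u_n$ independently and uniformly from $[0,8d)^d$. For $s=(i,\lambda)\in[n]\times\Lambda$, set $y_s=u_i+\lambda$ and $w_s(x)=g(x-y_s)$. Decay is immediate, and so is smoothness, even with constant $1$.

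For overlap, first fix $x$. Let $N(x)$ count the indices $i$ with $x-u_i\in B+\Lambda$, and let $W(x)=\sum_iG(x-u_i)$. Then
\[
\sum_s w_s(x)^2\ge N(x),\qquad \sum_s w_s(x)=W(x).
\]
The variable $N(x)$ is binomial with parameters $n$ and $q$. Also, $2^{t/2}\le1+t/2$ for $t\in[0,2]$, so Lemma~\ref{lem:kernel} gives $\E\,2^{G(x-u_i)/2}\le1+q$. Markov's inequality, applied to $2^{-N(x)}$ and to $2^{W(x)/2}$, yields
\begin{align*}
\Pr[N(x)\le\mu]&\le2^{\mu}(1-q/2)^n\le2^\mu e^{-2\mu}\le e^{-\mu},\\
\Pr[W(x)\ge18\mu]&\le2^{-9\mu}(1+q)^n\le2^{-9\mu}e^{5\mu}\le e^{-\mu}.
\end{align*}
Both $N$ and $W$ are $\Lambda$-periodic, and the grid $\frac1d\Z^d$ has $(8d^2)^d=e^{\mu-1}$ points modulo $\Lambda$. As $2/e<1$, some choice of $u_1,\dots,u_n$ has $N>\mu$ and $W<18\mu$ on the whole grid. Fix this choice.

By Lemma~\ref{lem:basis}, every $x\in\R^d$ is within $\|\cdot\|_K$-distance $1/2$ of a grid point. Moving that far changes each weight by a factor of at most $\sqrt e$. Therefore $\sum_sw_s(x)^2\ge\mu/e\ge\mu/3$ and $\sum_sw_s(x)\le18\sqrt e\,\mu\le30\mu$.
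\end{proof}

Random periodic centers go back to Rogers~\cite{Rog57} and to Erd\H{o}s and Rogers~\cite{ER62}. They are combined with a union bound over a net in \cite[Lemma~3.1]{GKKM26}. What changes here is that the single sum $W$ takes the place of the cell counts at all radii.

\subsection{Explicit Construction for the \texorpdfstring{$\ell_\infty$}{L-infinity}-norm}\label{sec:explicit}

Let $L$ be the power of two with $2d\le L<4d$. For each shift $a\in\{0,\dots,L-1\}$, \emph{grid $a$} consists of the cubes $\prod_i[a+Lz_i,\,a+Lz_i+L)$ with $z\in\Z^d$. Its \emph{walls} are the hyperplanes $\{v:v_i=c\}$ with $i\in[d]$ and $c\in a+L\Z$. The two \emph{sides} of such a wall are $\{v_i<c\}$ and $\{v_i\ge c\}$.

Given $x$ and $a$, number the walls $1,2,\dots$ in order of distance from $x$, breaking ties lexicographically by $(i,c)$. Call the distances $t_1\le t_2\le\cdots$, and put $t_0=0$. For a cube $Q$ of grid $a$, let $y_Q$ be its center and let $\Delta_Q(x)$ be its $\ell_\infty$-distance from $x$. Define the \emph{penalty} of the shift, and the \emph{score} and weight of the cube, by
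\[
h_a(x)=\max_{j\ge0}\,(j-4t_j),\qquad\sigma_Q(x)=4\Delta_Q(x)+h_a(x),\qquad w_Q(x)=4^{-\sigma_Q(x)}.
\]
Taking $j=0$ shows that $h_a\ge0$. The wall distances form $2d$ arithmetic progressions with difference $L$, each starting in $[0,L]$. Thus $t_{j+2d}=t_j+L$ for $j\ge1$, and the maximum is attained at some $j\le2d$.

\begin{lemma}\label{lem:parking}
For every $x$, at least $L/2$ shifts $a$ have $h_a(x)=0$.
\end{lemma}
\begin{proof}
View the shifts as $L$ parking spots on the circle $\R/L\Z$. For $i=1,\dots,d$ in turn, let car $i$ take a free spot nearest to $x_i$. At least $L-d\ge L/2$ spots stay free. We show that each free spot $a$ satisfies $j\le4t_j$ for $1\le j\le2d$.

This is clear if $t_j\ge L/2$. Otherwise, the first $j$ walls belong to $j$ different coordinates $i$, and each of these $x_i$ is within $t_j$ of $a$ on the circle. Since $a$ was available, each of these cars parked within $t_j$ of $x_i$, hence within $2t_j$ of $a$. Apart from $a$ itself, at most $4t_j$ spots are that close to $a$.
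\end{proof}

This lemma is a discrete form of the Hardy--Littlewood maximal inequality, and the parking picture is familiar from linear probing~\cite{KW66}. A one-sided count of a similar kind appears in \cite[Lemma~3.5]{GKKM26}.

The \emph{code} of a cube $Q$ of grid $a$ is the finite set of indices $j$ such that $Q$ and $x$ lie on opposite sides of wall $j$. The \emph{rank} of $Q$ is the largest element of its code, or $0$ if the code is empty.

\begin{lemma}\label{lem:rank}
Fix $x$ and $a$. At most $2^k$ cubes of grid $a$ have rank $k$, and each of them has $\sigma_Q(x)\ge k$.
\end{lemma}
\begin{proof}
The code of such a cube is a subset of $[k]$. It specifies the cube's side of every wall, so it determines the cube. For $k\geq1$, wall $k$ separates $Q$ from $x$, so $\Delta_Q(x)\ge t_k$; this also holds for $k=0$. Hence $\sigma_Q(x)\ge4t_k+(k-4t_k)=k$.
\end{proof}

\begin{theorem}\label{thm:explicit}
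The cubes of all $L$ grids, with centers $y_Q$ and weights $w_Q$, form an $(L/2,12)$-soft cover for the $\ell_\infty$-norm.
\end{theorem}
\begin{proof}
The distance to each wall is $1$-Lipschitz in $x$, and hence so is the $j$th smallest distance $t_j$. Thus $\sigma_Q$ is $8$-Lipschitz, and smoothness follows from $8\ln4<12$. Decay holds because $w_Q\le e^{-\Delta_Q}$ and $\|x-y_Q\|_\infty\le2d+\Delta_Q(x)$.

By Lemma~\ref{lem:rank}, $\sum_Qw_Q(x)\le L\sum_{k\ge0}2^k4^{-k}=2L$. By Lemma~\ref{lem:parking}, the cube containing $x$ has weight $1$ in at least $L/2$ grids, so $\sum_Qw_Q(x)^2\ge L/2$.
\end{proof}

\section{Low Randomness Mechanism for any \texorpdfstring{$\|\cdot\|_K$}{K}-norm}\label{sec:mech}

We now prove the main theorem. It applies in particular to every $\ell_p$-norm, and so to linear queries.

\begin{theorem}\label{thm:main}
Suppose that $f:\cX^*\to\R^d$ has sensitivity at most one in $\|\cdot\|_K$. For every $\eps>0$, there is an $\eps$-DP mechanism with expected $\|\cdot\|_K$-error $O(d/\eps)$ and randomness complexity at most
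\[
\log_2d+\log_2\log_2(2d)+O(1).
\]
For the $\ell_\infty$-norm, the last bound improves to $\log_2d+O(1)$.
\end{theorem}

The mechanism is Algorithm~1. Its soft cover is fixed in advance and depends only on the norm, so it costs no random bits.

\begin{framed}
\noindent\textbf{Algorithm 1: Squared-Weight Mechanism}\\
\textbf{Input:} Dataset $X$.\quad\textbf{Parameters:} $f$, $\eps$, and an $(m,C)$-soft cover.
\begin{enumerate}
\item Set $\kappa=4C/\eps$ and $x=f(X)/\kappa$.
\item Draw $s$ with probability $w_s(x)^2/Z(x)$, where $Z(x)=\sum_{s'}w_{s'}(x)^2$.
\item Return $\kappa y_s$.
\end{enumerate}
\end{framed}

\subsection{Privacy}

This is the usual argument for the exponential mechanism~\cite{MT07}.

\begin{lemma}\label{lem:privacy}
Algorithm~1 is $\eps$-DP.
\end{lemma}
\begin{proof}
Passing to a neighboring dataset moves $x$ by at most $\eps/(4C)$. By smoothness, each $w_s(x)^2$ changes by a factor of at most $e^{\eps/2}$ in either direction, and hence so does $Z(x)$. Their ratio changes by a factor of at most $e^\eps$.
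\end{proof}

\subsection{Utility}

For the index $s$ drawn in Step~2, Jensen's inequality and the overlap condition give
\begin{equation}\label{eq:key}
\E\ln\frac1{w_s(x)}\le\ln\E\frac1{w_s(x)}=\ln\frac{\sum_sw_s(x)}{\sum_sw_s(x)^2}\le\ln C.
\end{equation}

\begin{lemma}\label{lem:utility}
Algorithm~1 has expected error at most $4C(2d+\ln C)/\eps$.
\end{lemma}
\begin{proof}
The error is $\kappa\|x-y_s\|_K$, which by decay is at most $\kappa\bigl(2d+\ln(1/w_s(x))\bigr)$. Now apply~\eqref{eq:key}.
\end{proof}

\subsection{Randomness Complexity}

\begin{lemma}\label{lem:bits}
Algorithm~1 can be run with at most $\log_2m+3\log_2C+2$ random bits in expectation.
\end{lemma}
\begin{proof}
Since the weights are at most $1$, we have $Z(x)\le Cm$. By \eqref{eq:key}, the entropy of $s$ is
\[
\E\log_2\frac{Z(x)}{w_s(x)^2}\le\log_2(Cm)+2\log_2C.
\]
Now apply Theorem~\ref{thm:KY}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
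Apply Lemmas~\ref{lem:privacy}--\ref{lem:bits} to the cover of Theorem~\ref{thm:exist}, which has $C=90$ and $m=O(d\log(2d))$. For the $\ell_\infty$-norm, use the cover of Theorem~\ref{thm:explicit}, which has $C=12$ and $m<2d$.
\end{proof}

\section{Efficient Mechanism for the \texorpdfstring{$\ell_\infty$}{L-infinity}-norm}\label{sec:efficient}

With the explicit cover, Algorithm~1 can be run exactly on a probabilistic Turing machine. Let $T$ be the time needed to compute and write down $f(X)$, so that $T\ge d$.

\begin{theorem}\label{thm:efficient}
Suppose that $f:\cX^*\to\mathbb Q^d$ has $\ell_\infty$-sensitivity at most one. For every $\eps>0$, there is an $\eps$-DP mechanism with expected $\ell_\infty$-error $O(d/\eps)$, randomness complexity at most $4\log_2d+O(1)$, and expected running time $\poly(T,|\log\eps|)$.
\end{theorem}

By decreasing $\eps$ by less than a factor of two, we may assume that it is a power of two. We use the notation of \S\ref{sec:explicit}.

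\subsection{Sampling Algorithm}

As in \cite{GKKM26}, we use rejection sampling with a geometric proposal. Here the proposal is just a random guess at the code of a cube.

\begin{framed}
\noindent\textbf{Algorithm 2: Efficient Cube Sampler}\\
\textbf{Input:} Dataset $X$.\quad\textbf{Parameters:} $f$ and $\eps$.\\
Set $\kappa=48/\eps$ and $x=f(X)/\kappa$. Repeat the following round until it returns.
\begin{enumerate}
\item Draw $a\in\{0,\dots,L-1\}$ uniformly.
\item Draw $k\ge0$ with probability $2^{-k-1}$, and then a uniform subset $J\subseteq[k]$.
\item If $J$ is the code of a cube $Q$ of rank $k$ in grid $a$, return $\kappa y_Q$ with probability $4^kw_Q(x)^2$.
\end{enumerate}
\end{framed}

\noindent The probability in Step~3 is at most $1$ by Lemma~\ref{lem:rank}.

\subsection{Privacy and Utility}

\begin{lemma}\label{lem:correct}
Each round returns with probability at least $1/4$. Algorithm~2 is $\eps$-DP and has expected $\ell_\infty$-error $O(d/\eps)$.
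\end{lemma}
\begin{proof}
A round returns a given cube $Q$ of rank $k$ with probability
\[
\frac1L\cdot2^{-k-1}\cdot2^{-k}\cdot4^kw_Q(x)^2=\frac{w_Q(x)^2}{2L}.
\]
By Theorem~\ref{thm:explicit}, these probabilities sum to at least $1/4$. They are proportional to $w_Q(x)^2$, so the output is distributed as in Algorithm~1 with $C=12$. Lemmas~\ref{lem:privacy} and~\ref{lem:utility} therefore apply.
\end{proof}

\subsection{Randomness Complexity and Running Time}

\begin{lemma}\label{lem:cost}
In expectation, Algorithm~2 uses at most $4\log_2d+O(1)$ bits and $\poly(T,|\log\eps|)$ time.
\end{lemma}
\begin{proof}
Round $r$ is reached with probability at most $(3/4)^{r-1}$, independently of its own coins. Each expected total is therefore at most four times the expected cost of one round.

Steps~1 and~2 use $\log_2L+2k+1$ bits, and $\E k=1$. The coin in Step~3 has bias $2^{-(4\sigma_Q(x)-2k)}$ with a rational exponent, so by Lemma~\ref{lem:coin} it uses $O(1)$ bits in expectation.

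For the time, list the first $\max\{k,2d\}$ walls by merging the $2d$ progressions of distances. This also gives $h_a(x)$. The set $J$ is a code exactly when, for each coordinate $i$, its walls $\{v_i=c\}$ are the nearest few (possibly none) with $c>x_i$, or the nearest few with $c\le x_i$. In that case, $Q$ is reached from the cube containing $x$ by crossing these walls, and $\Delta_Q(x)$ is the largest of $d$ distances from a point to an interval. Given $k$, the round thus takes expected time $\poly(T,|\log\eps|,k)$, including the coin. Every fixed moment of $k$ is a constant, which gives the claim.
\end{proof}

Lemmas~\ref{lem:correct} and~\ref{lem:cost} prove Theorem~\ref{thm:efficient}.

\section{Conclusion and Open Questions}

Optimal error and logarithmic randomness both follow from inequality~\eqref{eq:key}, and for linear queries they can be achieved efficiently. Some questions remain.
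\begin{itemize}
\item Do $\log_2d+O(1)$ bits suffice for every norm? The extra $\log\log d$ term in Theorem~\ref{thm:main} comes from the union bound in Theorem~\ref{thm:exist}.
\item Do the other $\ell_p$-norms have soft covers that can be sampled efficiently? This would answer a further question of \cite{GKKM26}. Their questions on approximate DP and on lower bounds for larger $\eps$ are also not addressed here.
\end{itemize}

\section*{AI Disclosure Statement}
This paper was written by an AI system. Its proofs have not been checked in a proof assistant.

\end{document}
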